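# Minimum time of safe distributed optimization for heterogeneous linear agents of relative degree one: real unstable zeros impose a cube-root law in high dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* - This paper studies how fast heterogeneous linear agents can minimize a sum of convex costs when their inequality constraints must hold at all times. Each agent measures its cost only along its own output, and its inputs saturate at a sufficiently large level $U$. It acts identically on all $d$ coordinates through a minimal system of relative degree one with no zero at the origin. The constraint sets are known and lie in the unit cube, the agents start at rest at the centroid of the feasible set, and communication over the digraph is instantaneous. Let $\Lambda=\ln(1/\epsilon)$, where $\epsilon\le1/16$ is the relative accuracy, and let $d$ exceed a constant multiple of $U\Lambda$. If no agent has a positive real zero, the best worst-case time of deterministic controllers lies between constant multiples of $\Lambda/U$ and $1+\Lambda/U$. If some agent has a positive real zero, it is of order $(d\Lambda^2/U)^{1/3}$, up to a factor $(\ln d)^{4/3}$. Two worked examples are given.

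*Key-Words:* - Distributed optimization, Multi-agent systems, Inequality constraints, Non-minimum-phase zeros, Minimax time

## 1 Introduction

In power dispatch, sensor networks and vehicle coordination, the decision variable of an optimization problem is often the output of a physical system. The cost can then be measured only where the system is, and the constraints must hold while it moves.

Continuous-time optimization on digraphs was studied in [2], and heterogeneous linear agents were treated in [3]. In [1], Yang, Yu and Gao added local inequality constraints for agents with $\operatorname{rank}(C_iB_i)=d$. They observed in simulations that a larger gain gives faster convergence. In [4], the authors obtained convergence within any prescribed time for unconstrained problems. The controller of [1] aims at feasibility only in the limit. Constraints that hold at all times were enforced in [5] by control barrier functions.

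Unstable zeros are known to interfere with such constraints. Their role in constrained stabilization was identified in [6]. For a scalar output and a known target, the trade-off between undershoot and settling time was quantified in [7]. The special role of real zeros and real eigenvalues under sign constraints appears in [8], [9]. These works do not involve a search for an unknown optimum.

The cost of that search is classically measured by counting queries [10], [11]. A moving agent makes a continuum of queries, so these counts do not bound its time. In [12], the authors derived continuous-time lower bounds for a normalized class of differential equations, and in [13], the authors bounded the length of gradient curves. Neither model contains zero dynamics or hard constraints.

This leaves a basic question about the problem of [1]: how fast can the agents reach the optimum without violating their constraints, and which property of their dynamics decides this? Every agent in the examples of [1] turns out to have a positive real zero, and this is the deciding property. The main contributions, under Assumptions 1-4 below and for a sufficiently large saturation level $U$, are as follows.

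(1) If one agent has a positive real zero and $d\gtrsim U\Lambda$, every safe deterministic controller needs worst-case time $\gtrsim(d\Lambda^2/U)^{1/3}$. In contrast to [12], no structure is imposed on the controller. The bound holds for linear constraints and for strongly convex costs with Lipschitz gradients, whose condition number is polynomial in $N$, $d$ and $1/\epsilon$.

(2) In the same regime, an algorithm attains this bound up to $(\ln d)^{4/3}$, for all convex constraints and all continuously differentiable convex costs. Compared with [1], it respects the constraints and the saturation at all times and keeps all states bounded. It does require the agents to share their constraint sets.

(3) Without positive real zeros, time $\lesssim1+\Lambda/U$ suffices in every dimension, and the term $\Lambda/U$ is necessary when $d\gtrsim U\Lambda$. Unstable poles and nonreal unstable zeros affect only the constants.

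The lower bound builds on the resisting oracle for the cube and on local smoothing [10], [11]. Its new element is a family of gates that makes each observation consume a reserve which the zero dynamics replenish slowly. The algorithm uses Frank-Wolfe steps [14], a product objective as in the method of centres [15], and a contracted Bregman step related to [16]. The balance that gives the exponent $1/3$ resembles width reduction for maximum flow [17].

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 gives the algorithms and proves the upper and lower bounds. Section 5 works out two examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Lengths, speeds, diameters and boxes refer to $\|\cdot\|_\infty$. We write $p^+=\max(p,0)$ and $p^-=(-p)^+$. The symbol $\otimes$ is the Kronecker product, and $\mathbf e_j$ is the $j$th unit vector.

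A *constant* is a positive number that depends only on the triples $(A_i,B_i,C_i)$ of Section 3. We write $p\lesssim q$ if $p\le cq$ for a constant $c$.

### 2.2 Convex Analysis and Barrier Functions

A convex body is a compact convex set with nonempty interior. For a smooth convex function $\phi$, put
$$D(y,a)=\phi(y)-\phi(a)-\nabla\phi(a)^\top(y-a),\qquad \|v\|_a=(v^\top\nabla^2\phi(a)v)^{1/2}.$$
Expanding the definition gives the three-point identity
$$(\nabla\phi(a')-\nabla\phi(a))^\top(a'-y)=D(y,a')+D(a',a)-D(y,a).\tag{1}$$

**Lemma 1** ([18], [19], [20], [21]) Let $\Omega\subset\mathbb R^d$ be a convex body with centroid $o$. Its entropic barrier $\phi$ is a $d$-self-concordant barrier with $\nabla\phi(o)=0$. In particular, for $a,y\in\operatorname{int}\Omega$:

(1) $a+v\in\Omega$ whenever $\|v\|_a\le1$;

(2) $D(y,a)\ge\|y-a\|_a-\ln(1+\|y-a\|_a)$, and hence $\|y-a\|_a\le2D(y,a)+1$;

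(3) $D(y,o)\le-d\ln(1-\lambda)$ whenever $y\in o+\lambda(\Omega-o)$ and $0\le\lambda<1$.

### 2.3 Graph Theory

The agents communicate over a digraph $\mathcal G$ on $\{1,\dots,N\}$. It is strongly connected if a directed path leads from every node to every other node. Each signal can then be relayed to all agents, whether or not $\mathcal G$ is weight-balanced.

## 3 Problem formulation

Agent $i$ has the dynamics
$$\dot x_i=(A_i\otimes I_d)x_i+(B_i\otimes I_d)u_i,\qquad y_i=(C_i\otimes I_d)x_i\in\mathbb R^d,\tag{2}$$
where $(A_i,B_i,C_i)$ has one input and one output. The triples, and their orders, may differ between agents. The agents must solve
$$\min f(y)=\sum_{i=1}^Nf_i(y)\quad\text{s.t.}\quad y\in\mathcal Y=\bigcap_{i=1}^N\mathcal Y_i,\qquad\mathcal Y_i=\{y:g_i(y)\le0\}.\tag{3}$$

**Assumption 1** The digraph is strongly connected. Communication and computation take no time.

**Assumption 2** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable.

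**Assumption 3** Each $\mathcal Y_i$ is a closed convex subset of $[-1,1]^d$, known to agent $i$. The set $\mathcal Y$ has nonempty interior. Every agent starts at the equilibrium whose output is the centroid $y^0$ of $\mathcal Y$.

**Assumption 4** Each triple $(A_i,B_i,C_i)$ is known, controllable and observable. It satisfies $C_iB_i\ne0$ and has no zero at $s=0$.

Let $y^*$ be a solution of (3) and $f^*=f(y^*)$. Throughout, $0<\epsilon\le1/16$, $\Lambda=\ln(1/\epsilon)$ and $U\ge1$. A point $y\in\mathcal Y$ is *$\epsilon$-optimal* if $f(y)-f^*\le\epsilon(f(y^0)-f^*)$.

**Definition 1** Let $\mathcal F$ be a class of cost tuples $(f_1,\dots,f_N)$. A *controller* assigns measurable, locally bounded inputs on $[0,\infty)$ to each tuple, subject to one condition. If, for every $i$, $\tilde f_i=f_i$ on a neighborhood of the path $y_i([0,t])$ produced by $(f_1,\dots,f_N)$, then the two tuples produce the same inputs almost everywhere on $[0,t]$.

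The controller is *safe* if every run satisfies
$$y_i(t)\in\mathcal Y_i,\qquad\|u_i(t)\|_\infty\le U\qquad\text{for all }i\text{ and }t\ge0.$$
It *settles in time $T$* if, in every run, all outputs remain at one common $\epsilon$-optimal point for $t\ge T$.

**Remark 1** Definition 1 covers every well-posed deterministic law that uses values or derivatives of the costs along the outputs. The law may be nonlinear, time-varying or centralized, and it may have unlimited memory. Only differences of cost values are used in our algorithms, so measured gradients suffice for them.

Fix an agent and omit its index and the factors $\otimes I_d$. Since $\beta=CB\neq0$, we can complete $y$ with coordinates $\xi$ that annihilate $B$. This gives the normal form
$$\dot y=\alpha y+H\xi+\beta u,\qquad\dot\xi=Q\xi+Py.\tag{4}$$
The eigenvalues of $Q$ are the zeros of the agent, so $Q$ is invertible. The pair $(Q,P)$ is controllable by the Hautus test.

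**Lemma 2** Under Assumptions 3 and 4, there is a constant $c_1$ such that every safe run has bounded states and $\|\dot y_i\|_\infty\le c_1U$. If agent $i$ has a zero $z>0$, then a fixed linear function $\zeta$ of its state satisfies
$$\zeta(t)=z\int_t^\infty e^{-z(s-t)}y_i(s)\,ds\in\mathcal Y_i.\tag{5}$$

**Proof 1** Each coordinate of (2) is an observable system with $|y|\le1$ and $|u|\le U$. The observability Gramian on $[t,t+1]$ gives $\|x_i(t)\|_\infty\lesssim U$, and the speed bound follows.

Let $\pi^\top Q=z\pi^\top$ with $\pi\ne0$ real. Controllability gives $\pi^\top P\neq0$, so we may take $\pi^\top P=-z$. Then $\zeta=\pi^\top\xi$ satisfies $\dot\zeta=z(\zeta-y_i)$. The only bounded solution is the integral in (5), which is an average of points of $\mathcal Y_i$. ∎

Identity (5) is the classical undershoot constraint [7]. It says that the present state fixes a discounted average of all future outputs.

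## 4 Safe Distributed Optimization Algorithms and Their Optimality

The agents first exchange their constraint sets. While searching, they move along a common path and relay their measurements, so each of them knows $f$ and $\nabla f$ on that path. Between searches, each agent resets its own zero dynamics.

### 4.1 Safe maneuvers

For $b\in\operatorname{int}\mathcal Y$, define the norm
$$|v|_b=\inf\{\lambda>0:\ b\pm v/\lambda\in\mathcal Y\}.$$
Then $|v|_b\le1$ implies $b+v\in\mathcal Y$, and $\|v\|_\infty\le|v|_b$.

Split $Q=\operatorname{diag}(Q_-,Q_+)$, where $Q_-$ is Hurwitz and the eigenvalues of $Q_+$ have nonnegative real parts. Split $\xi$ and $P$ accordingly. An agent is *parked at $b$* if $y=b$ and $Q_+\xi_++P_+b=0$. It stays parked as long as its output is held at $b$. A *loop at $b$* is a Lipschitz output $y:[0,1]\to\mathcal Y$ with $y(0)=y(1)=b$.

**Lemma 3** There are constants $\theta<1$, $T_0\ge2$ and $V_0\ge1$ with the following property. Let an agent be parked at $b\in\mathcal Y$ at time $0$. Each maneuver below keeps the output in $\mathcal Y$ and, outside the given loop, has speed at most $V_0$.

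(1) If $b\in\operatorname{int}\mathcal Y$, then after any loop with $\int_0^1|y-b|_b\,dt\le\theta$, the agent can be parked at $b$ at time $2$.

(2) If $b,b'\in\operatorname{int}\mathcal Y$ and $|b'-b|_b,\ |b'-b|_{b'}\le R$ with $R\ge2$, the agent can be parked at $b'$ in time $\lesssim\ln R$.

(3) Suppose the agent has no positive real zero. After any loop with $y=b$ on $[\theta,1]$, it can be parked at $b$ at time $T_0$. It can also be transferred from $b$ and parked at any $b'\in\mathcal Y$ in time $T_0$.

**Proof 2** Let $q$ be the size of $Q_+$. The case $q=0$ is immediate, so let $q\geq1$ and put $h(t)=e^{-Q_+t}P_+$. The vector $\eta=Q_+\xi_++P_+y$ satisfies $\dot\eta=Q_+\eta+P_+\dot y$. Hence the agent is parked at time $t_1$ exactly when
$$\int_0^{t_1}h_j(t)\dot y(t)\,dt=0,\qquad j=1,\dots,q.\tag{6}$$
If $y(t_1)=b$, integration by parts shows that it suffices to have $\int_0^{t_1}h_j(y-b)\,dt=0$ for all $j$. Since $(Q_+,P_+)$ is controllable and $Q_+$ is invertible, the functions $1,h_1,\dots,h_q$ are linearly independent on every interval.

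(1) Choose smooth scalar functions $\varphi_j$ supported in $(1,2)$ with $\int h\varphi_j=\mathbf e_j$. On $[1,2]$, set
$$y(t)=b-\sum_j\varphi_j(t)\int_0^1h_j(s)(y(s)-b)\,ds.$$
This gives (6) at $t_1=2$. Also $|y-b|_b+|\dot y|_b\lesssim\theta$ on $[1,2]$, so a small $\theta$ suffices.

(2) Choose a smooth scalar $\sigma$ on $[0,2]$ with $\sigma(0)=0$, $\sigma(2)=1$ and $\int h\dot\sigma=0$. Take $\theta\max|\sigma|\le1$. If $|v|_b\le\theta$, the output $b+\sigma(t)v$ stays in $\mathcal Y$ and parks the agent at $b+v$.

The point $b_\lambda=b+\lambda(b'-b)$ lies in $\mathcal Y$ for $-1/R\le\lambda\le1+1/R$. Thus one such step can increase $\lambda\in[0,1]$ by $\theta(\min(\lambda,1-\lambda)+1/R)$. The quantity $\lambda+1/R$ grows geometrically until $\lambda\ge1/2$, and then $1-\lambda+1/R$ decreases geometrically. So $\lambda=1$ is reached in $\lesssim\ln R$ steps, the last one being shortened if necessary.

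(3) Now $Q_+$ has no real eigenvalue. As in [9], we claim that the convex cone
$$\Big\{\int h\varphi:\ \varphi\in C_c^\infty(1,\infty),\ \varphi\ge0\Big\}$$
is all of $\mathbb R^q$. Otherwise some $\pi\ne0$ satisfies $\pi^\top h(t)\ge0$ for all $t>1$. This nonzero function has the form $t^pe^{\mu t}(\tau(t)+o(1))$, where $\tau$ is a nonzero trigonometric sum without constant term. Such a sum is bounded, has mean zero and has positive mean square. Therefore $\liminf_{t\to\infty}\tau(t)<0$, a contradiction.

Choose smooth $\varphi_j,\tilde\varphi_j\ge0$, supported in some interval $(1,T_0)$, with $\int h\varphi_j=\mathbf e_j$ and $\int h\tilde\varphi_j=-\mathbf e_j$. The kernel
$$\Phi(t,s)=\sum_j\big(h_j(s)^+\tilde\varphi_j(t)+h_j(s)^-\varphi_j(t)\big)$$
is nonnegative and satisfies $\int h(t)\Phi(t,s)\,dt=-h(s)$. On $[1,T_0]$, set
$$y(t)=b+\int_0^\theta\Phi(t,s)(y(s)-b)\,ds.$$
Then (6) holds. For small $\theta$, $y(t)$ is a convex combination of points of $\mathcal Y$.

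For the transfer, use $y=b+\sigma(t)(b'-b)$, where $\sigma$ increases from $0$ to $1$ and $\dot\sigma$ is proportional to $\varphi_1+\tilde\varphi_1$. All these speeds are bounded by a constant. Finally, choose $\theta,T_0,V_0$ to work for all agents. ∎

A planned output is realized by the causal input
$$u=\beta^{-1}(\dot y-\alpha y-H\xi).\tag{7}$$
In any sequence of these maneuvers, the output stays in the unit cube, and the agent is parked at least once in every interval of length $T_0$. Hence $\|\xi\|_\infty\lesssim1$. There is therefore a constant $c_2\ge1$ such that a speed bound $V\ge V_0$ gives $\|u\|_\infty\le c_2V$. We set
$$V=U/c_2,\qquad U_0=c_2\max(V_0,154/\theta).\tag{8}$$
For $U\ge U_0$, all maneuvers are safe when the loops are run at speed at most $V$. An agent that finishes a maneuver early waits for the others.

### 4.2 The search and the algorithms

Let $X$ be compact and convex, and let $S:X\to[0,\infty)$ be continuous. Suppose that $\{S>0\}$ is convex and that $S$ is concave and continuously differentiable there. Given $0<\delta\le1$ and a point $p_0$ with $S(p_0)>0$, the *search* repeats the following step.

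Choose $s_k\in X$ maximizing $\nabla S(p_k)^\top(s-p_k)$, with a fixed rule for ties, and call the maximum $\gamma_k$. If $\gamma_k\le\delta S(p_k)$, stop. Otherwise move straight toward $s_k$, until $\nabla S^\top(s_k-p_k)$ falls to $\gamma_k/2$ or $s_k$ is reached. Call the new point $p_{k+1}$.

**Lemma 4** The search stops after finitely many steps, at a point $p$ with
$$\nabla S(p)^\top(s-p)\le\delta S(p)\qquad\text{for all }s\in X.\tag{9}$$
Its path lies in $\{S>0\}$ and has length at most $6\ln(1+1/\delta)\operatorname{diam}X$.

**Proof 3** Write $p_{k+1}=p_k+\omega_k(s_k-p_k)$ and $S^*=\max_XS$. The function $S$ increases along the path, and $S(p_{k+1})-S(p_k)\ge\omega_k\gamma_k/2$.

Put $e_k=(1+\delta)S^*-S(p_k)$. Concavity gives $\gamma_k\ge S^*-S(p_k)$. Before stopping we also have $\gamma_k>\delta S(p_k)$, so $e_k\le3\gamma_k$. Thus $e_{k+1}\le(1-\omega_k/6)e_k$. Since $\delta S^*\le e_k\le(1+\delta)S^*$, we obtain $\sum_k\omega_k\le6\ln(1+1/\delta)$.

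Finally, $\gamma_k\ge\delta S^*/3$ before stopping, and $\nabla S$ is uniformly continuous on the compact set $\{S\ge S(p_0)\}$. Hence the $\omega_k$ are bounded away from zero, and there are finitely many steps. ∎

Each search below is preceded by an *opening leg* from a point $a$, with $X=a+\rho(\mathcal Y-a)$ for some $0<\rho\le1$. Choose $s\in X$ minimizing $\nabla f(a)^\top(s-a)$. If the minimum is zero, then $a$ solves (3) and all searching ends. Otherwise move toward $s$ until this directional derivative has halved in magnitude or $s$ is reached. The value of $f$ strictly decreases on this leg.

**Algorithm 1** (no positive real zero). Take $a=y^0$, $X=\mathcal Y$, $S=(f(y^0)-f)^+$ and $\delta=\epsilon$. Carry out the opening leg and the search in portions, by loops at $y^0$. Each loop goes to the current search point, advances by length at most $V\theta/2$, and returns, all at speed $V$. Only the last portion may be shorter than $V\theta/2$. After each loop, park at $y^0$ by Lemma 3(3). At the end, park at the point found.

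The general algorithm is used when $d\ge U\Lambda$, which implies $d\ge3$. Put
$$\rho=\Big(\frac{U\Lambda}{d\ln d}\Big)^{1/3}\le1,\qquad\Gamma=\frac{\theta V}{154\rho}\ge1.\tag{10}$$
Let $\phi$ be the entropic barrier of the enlarged body $\Omega=y^0+(1+\rho)(\mathcal Y-y^0)$. This body has centroid $y^0$ and contains $\mathcal Y$ in its interior. The algorithm maintains a search point $a_k\in\mathcal Y$, with $a_0=y^0$, and a parking point
$$b_k=y^0+\frac{a_k-y^0}{1+\rho}\in\operatorname{int}\mathcal Y.$$

**Algorithm 2** (arbitrary zeros). Let $c_3=6+462c_2/\theta$ and $J=\lceil2c_3\Lambda/\rho\rceil$. For $k=0,\dots,J-1$, do the following.

1. Move straight from $b_k$ to $a_k$. Run the opening leg in $X=a_k+\rho(\mathcal Y-a_k)$, ending it early if $D(y,a_k)$ reaches $\Gamma/2$.
2. Run the search with $\delta=1/2$ and
$$S(y)=\sqrt{(f(a_k)-f(y))^+\,(\Gamma-D(y,a_k))^+}.\tag{11}$$
Call its result $a_{k+1}$ and return straight to $b_k$. Steps 1 and 2 are run at speed $V$.
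3. Park at $b_k$ by Lemma 3(1), and then at $b_{k+1}$ by Lemma 3(2).

If an opening leg finds $a_k$ optimal, return to $b_k$, park there and leave the iteration. Finally, with $a$ the last search point, park at $\hat y=a+\frac\epsilon2(y^0-a)$ by Lemma 3(2).

**Remark 2** Lemma 4 applies to (11), because the geometric mean of two positive concave functions is concave. The contraction by $\rho$ keeps each loop short. The second factor in (11) limits its size in the norm $|\cdot|_{b_k}$. Lemma 3(1) restricts only the product of duration and size.

The next lemma shows that these restricted searches still make progress.

**Lemma 5** Let $\Delta_k=f(a_k)-f^*$. Every completed step of Algorithm 2 satisfies
$$D(a_{k+1},a_k)+D(a_k,a_{k+1})\le2\Gamma.\tag{12}$$
If all $J$ steps are completed, then $\Delta_J\le\epsilon^2\Delta_0$.

**Proof 4** Write $a=a_k$, $a'=a_{k+1}$, $e=f(a)-f(a')>0$ and $\Gamma'=\Gamma-D(a',a)>0$. For the function (11), condition (9) becomes
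$$\frac{\nabla f(a')^\top(a'-s)}{e}+\frac{(\nabla\phi(a')-\nabla\phi(a))^\top(a'-s)}{\Gamma'}\le1,\qquad s\in X.\tag{13}$$

First take $s=a$. By convexity, the first fraction is at least $-1$. By (1),
$$D(a',a)+D(a,a')\le2\Gamma'.$$
This proves (12). It also gives $\Gamma-\Gamma'\le2\Gamma'$, so $\Gamma/3\le\Gamma'\le\Gamma$.

Next take $s=(1-\rho)a+\rho y^*$, and put $E_k=D(y^*,a_k)$. The first numerator in (13) is at least $f(a')-f(s)\ge\rho\Delta_k-e$. Since $a'-s=(1-\rho)(a'-a)+\rho(a'-y^*)$, identity (1) shows that the second numerator is at least $\rho(E_{k+1}-E_k)$. With $\lambda_k=e/\Delta_k\in(0,1]$, we obtain
$$\rho(E_{k+1}-E_k)\le\Gamma'\Big(2-\frac\rho{\lambda_k}\Big)\le2\Gamma-\frac{\Gamma\rho}{3\lambda_k}.$$
Summing, and using $E_J\ge0$, gives
$$\sum_{k<J}\frac1{\lambda_k}\le\frac{6J}\rho+\frac{3E_0}\Gamma.\tag{14}$$

By Lemma 1(3), $E_0\le d\ln(1+1/\rho)\le d\ln d$. From (8), (10) and $J\ge\Lambda/\rho$,
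$$\frac{E_0}\Gamma\le\frac{154c_2}\theta\cdot\frac\Lambda{\rho^2}\le\frac{154c_2}\theta\cdot\frac J\rho.$$
So the right side of (14) is at most $c_3J/\rho$. The Cauchy-Schwarz inequality yields $\sum_{k<J}\lambda_k\ge J\rho/c_3\ge2\Lambda$. Hence $\Delta_J=\Delta_0\prod_k(1-\lambda_k)\le\epsilon^2\Delta_0$. ∎

**Theorem 1** Let Assumptions 1-4 hold, with $U\ge U_0$ and $\epsilon\le1/16$.

(1) If no agent has a positive real zero, Algorithm 1 is safe and settles in time $\lesssim1+\Lambda/U$, in every dimension.

(2) If $d\ge U\Lambda$, Algorithm 2 is safe and settles in time $\lesssim(d\Lambda^2/U)^{1/3}(\ln d)^{4/3}$.

**Proof 5** Both algorithms use only measurements already made, so they are controllers in the sense of Definition 1.

(1) By Lemma 4, the opening leg and the search have total length at most $2+12\ln(1+1/\epsilon)\lesssim\Lambda$. By (9) and convexity, the final point $p$ satisfies $f(p)-f^*\le\epsilon(f(y^0)-f(p))$, so it is $\epsilon$-optimal.

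Each loop has length at most $4+V\theta/2\le V\theta$, so Lemma 3(3) applies. There are $\lesssim1+\Lambda/U$ loops. Each of them, including its reset, takes time $T_0$, and so does the final transfer.

(2) The homothety that sends $a_k$ to $b_k$ sends $\Omega$ onto $\mathcal Y$. Lemma 1(1) therefore gives
$$|v|_{b_k}\le(1+\rho)\|v\|_{a_k}.\tag{15}$$
Moreover, $a_k-b_k=\rho(b_k-y^0)$. Hence both points $b_k\pm(a_k-b_k)$ lie in $\mathcal Y$, so $|a_k-b_k|_{b_k}\le1$ and $\|a_k-b_k\|_\infty\le2\rho$.

On the opening leg and during the search, $D(y,a_k)<\Gamma$. By Lemma 1(2) and (15),
$$|y-b_k|_{b_k}\le2(2\Gamma+1)+1\le7\Gamma.$$
The same bound holds on the two straight connecting legs. The whole loop lies in $\mathcal Y$. Since $\operatorname{diam}X\le2\rho$, its length is at most
$$2\rho+2\rho+12\rho\ln3+4\rho\le22\rho.$$
It is completed in time at most $22\rho/V\le1$, after which the output is held at $b_k$ until time $1$. Thus
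$$\int_0^1|y-b_k|_{b_k}\,dt\le154\,\Gamma\rho/V=\theta,$$
and Lemma 3(1) applies.

By (12), (15) and Lemma 1(2), the vector $b_{k+1}-b_k$ has norm at most $4\Gamma+1$ at both of its endpoints. Since $\Gamma\le U/\rho\le d^2$, Lemma 3(2) shows that one iteration takes time $\lesssim\ln d$.

Lemma 5 and convexity show that $\hat y$ is $\epsilon$-optimal. The last parking point and $\hat y$ lie on the segment from $y^0$ to $a$, at the parameters $1/(1+\rho)$ and $1-\epsilon/2$. Lemma 3(2) applies to them with $R=\max(1/\rho,1/\epsilon)$. The total time is therefore
$$\lesssim J\ln d+\Lambda\lesssim\frac\Lambda\rho\ln d=\Big(\frac{d\Lambda^2}U\Big)^{1/3}(\ln d)^{4/3}.$$
In both cases, (7) and (8) give $\|u_i\|_\infty\le U$. ∎

### 4.3 The lower bound

**Theorem 2** Under Assumption 4, there is a constant $c_0\ge4$ with the following property. Let $U\ge1$, $\epsilon\le1/16$ and $d\ge c_0U\Lambda$, and fix an agent $i$. There exist a polytope $\mathcal Y_1=\dots=\mathcal Y_N$ as in Assumption 3 and a finite class $\mathcal F$ of cost tuples such that:

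(1) all costs are $\epsilon/(Nd)$-strongly convex and have $217d^{3/2}$-Lipschitz gradients;

(2) every safe controller for $\mathcal F$ has a run in which $y_i(t)$ is not $\epsilon$-optimal at any time $t\le T$, where $T\gtrsim\Lambda/U$;

(3) if agent $i$ has a positive real zero, one can take $T\gtrsim(d\Lambda^2/U)^{1/3}$.

**Proof 6** *The constraint set.* Put
$$L=\Big\lfloor\log_8\frac1{2\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac d{2L}\Big\rfloor.$$
Then $L\ge1$ and $\Lambda/5\le L\le\Lambda$. If agent $i$ has a zero $z>0$, let
$$K=\big\lfloor(c_4n/U)^{1/3}\big\rfloor,\qquad c_4=\min\Big(\frac18,\frac z{3456\,e\,c_1}\Big).\tag{16}$$
Otherwise let $K=1$. For large $c_0$, we have $K\ge1$, $2K\le n$ and $K^3\le n$. Set $r=1/(24K^2)$.

A *block* has variables $(v,w)$ in
$$\mathcal B=\Big\{v\in\mathbb R^n:\ v\ge0,\ \sum_jv_j\le1\Big\}\times[-1,1]^{K^2}.$$
Since $L(n+K^2)\le d$, we can take $\mathcal Y$ to be the product of $L$ blocks and a cube in the remaining coordinates.

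*The costs.* The data of a block are distinct indices $j_1,\dots,j_K\in\{1,\dots,n\}$, a bijection $\pi:\{1,\dots,K\}^2\to\{1,\dots,K^2\}$, and signs $\sigma_{kp}\in\{-1,1\}$. Put
$$o_k=12K(k-1)r,\qquad W_k=\max_{k'\ge k,\ p\le K}|w_{\pi(k',p)}|.$$
For $1\le k,p\le K$, define the *gates* and the *probes*
$$G_k=W_k-2Kv_{j_k}-o_k,\qquad\Pi_{kp}=\sigma_{kp}w_{\pi(k,p)}-o_k-6Kr-2pr.\tag{17}$$
All of them are convex. Let $\chi_l$ be the maximum of the gates and probes of block $l$, for $0\le l<L$, and put
$$\psi=\max\Big\{0,\ \max_l8^{-l}\big(\chi_l+\tfrac34\big)\Big\}.$$

Within distance $r$ of $\mathcal Y$, we have
$$\chi_l+\tfrac34\le1+3Kr+\tfrac34\le2.\tag{18}$$
Consider the feasible point with $v_{j_k}=1/K$ and $w_{\pi(k,p)}=-\sigma_{kp}$ in every block, and with all other coordinates zero. On the box of radius $r$ around it, $\chi_l\le-1+3Kr\le-7/8$. Hence $\psi=0$ there.

Let $\bar\psi(y)$ be the average of $\psi$ over the box of radius $r/3$ around $y$. It is convex. The function $\psi$ is $3K$-Lipschitz in the Euclidean norm, and a shift by $y-y'$ changes the averaging density by at most $3\sqrt d\,\|y-y'\|/r$ in $L^1$. Thus $\nabla\bar\psi$ is Lipschitz with constant $9K\sqrt d/r\le216d^{3/2}$.

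Give every agent the cost $\epsilon\|y\|^2/(2Nd)$, and add $\bar\psi$ to the cost of agent $i$. Varying the block data defines $\mathcal F$, and (1) holds. Every tuple satisfies $0\le f^*\le\epsilon/2$ and $f(y^0)\le3$. Consequently,
$$\bar\psi(y)\ge4\epsilon\quad\Longrightarrow\quad y\text{ is not }\epsilon\text{-optimal}.\tag{19}$$

*The adversary.* Fix a safe controller, and divide time into slots of length $\tau=r/(3c_1U)$. By Lemma 2, $y_i$ moves by at most $r/3$ in a slot. The data are fixed block by block, and within a block in stages $k=1,\dots,K$.

At the beginning of stage $k$, choose $j_k$ among the unused indices of the block. If the zero $z$ exists, choose an index at which the current value of $\zeta$ is smallest. At least $n/2$ indices are available and $\zeta\in\mathcal Y$, so
$$\zeta_{j_k}\le2/n.\tag{20}$$
The gate $G_k$ is now determined, because $W_k$ depends only on the set of coordinates not used in earlier stages.

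At the beginning of each slot, inspect the current block of $y_i$.

- If $v_{j_k}<2r$, call the slot *idle* and fix no further data.
- Otherwise call it *paid*, and fix the next probe $\Pi_{kp}$. Choose an unused coordinate of $w$ with the largest absolute value $\mu$, and choose the sign so that $\sigma_{kp}w_{\pi(k,p)}=\mu$.

The stage ends after its $K$th paid slot.

*Consistency.* Consider the box of radius $r$ around the output at the beginning of a slot. We show that $\psi$ on this box does not depend on the data still unfixed. All $v$-coordinates on the box are at least $-r$.

In an idle slot, $G_k\ge W_k-o_k-6Kr$ throughout the box. Every unfixed probe of the block is at most $W_k-o_k-6Kr$. Every later gate is at most $W_k+2Kr-o_k-12Kr$. So $G_k$ dominates all of them.

In a paid slot,
$$\Pi_{kp}\ge\mu-r-o_k-6Kr-2pr\ge\mu-o_k-9Kr$$
throughout the box. Every unused $w$-coordinate has absolute value at most $\mu+r$. The offset of a later probe exceeds that of $\Pi_{kp}$ by at least $2r$, so $\Pi_{kp}$ dominates it. A later gate is at most $\mu+r+2Kr-o_k-12Kr\le\mu-o_k-9Kr$, and is dominated too.

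In both cases the dominating function is at least $-12K^2r=-1/2$. If the current block is $l$, then $\psi\ge8^{-l}/4$ on the box. By (18), no later block contributes more than this. Hence all completions of the data give the same $\psi$ on the box.

We can now argue by induction over the slots. Take any completion. Its output remains within $r/3$ of the centre of the box during the slot. All completions therefore give the same $\bar\psi$ near this part of the path, and, by induction, near the earlier parts. By Definition 1, they produce the same run up to the end of the slot. So the adversary is well defined.

Until the last stage ends, we have $\bar\psi(y_i(t))\ge2\cdot8^{-L}\ge4\epsilon$. By (19), the output is not $\epsilon$-optimal during this time. If some stage never ends, any completion proves the theorem. We may therefore assume that all stages end.

*The time.* There are $LK^2$ paid slots. Their total length is $L/(72c_1U)\gtrsim\Lambda/U$, which proves (2).

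Suppose now that the zero $z$ exists, and let a stage occupy $[t_1,t_2]$. The coordinate $v_{j_k}$ is always nonnegative, and it is at least $r$ throughout the $K$ paid slots of the stage. By (5) and (20),
$$\frac2n\ge z\,e^{-z(t_2-t_1)}Kr\tau=\frac{z\,e^{-z(t_2-t_1)}}{1728\,c_1UK^3}.\tag{21}$$
The choice (16) gives $t_2-t_1\ge1/z$. The $LK$ stages thus take time at least
$$\frac{LK}z\gtrsim L\Big(\frac d{LU}\Big)^{1/3}\gtrsim\Big(\frac{d\Lambda^2}U\Big)^{1/3}.$$
This proves (3). ∎

For given constraint sets, take the infimum of the settling times of safe controllers for the class in Assumption 2. Let $T^*$ be the supremum of this quantity over all sets allowed by Assumption 3. Theorems 1 and 2 together give the main result.

**Theorem 3** Let Assumptions 1-4 hold, with $U\ge U_0$, $\epsilon\le1/16$ and $d\ge c_0U\Lambda$. If no agent has a positive real zero, then
$$\frac\Lambda U\lesssim T^*\lesssim1+\frac\Lambda U.$$
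If at least one agent has a positive real zero, then
$$\Big(\frac{d\Lambda^2}U\Big)^{1/3}\lesssim T^*\lesssim\Big(\frac{d\Lambda^2}U\Big)^{1/3}(\ln d)^{4/3}.$$

**Remark 3** The power of $d$ comes from the combination of a real zero, hard constraints and unknown costs. It disappears if any one of them is removed.

- Without positive real zeros, Theorem 1(1) applies.
- If transient violations are allowed, Algorithm 1 can use the formulas in parts (1) and (2) of Proof 2 without their smallness conditions. All states remain bounded by a constant. After increasing $U_0$, time $\lesssim1+\Lambda/U$ suffices for all agents.
- If the costs are known in advance, the agents can park directly at $y^*+\epsilon(y^0-y^*)$. The centroid satisfies the classical inclusion $y^0-(\mathcal Y-y^0)/d\subset\mathcal Y$. So Lemma 3(2) applies with $R=\max(d,1/\epsilon)$ and gives time $\lesssim\ln(d/\epsilon)$.

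## 5 Numerical Examples

Both examples are exact calculations.

**Example 1** The examples of [1] use three types of single-input agents, which we read as acting on each coordinate as in (2). Their transfer functions are
$$\frac{s-2}{(s-1)^2},\qquad\frac{2(s-4)}{s^2-s+2},\qquad\frac{(s-1)(s-6)}{2(s^3-4s^2+5s-3)}.$$
All satisfy Assumption 4, and each has a positive real zero. In high dimension, any network as in Section 3 that contains one of them falls under the second case of Theorem 3.

The feedback in [1] assigns $\dot y_i$ without regard to $\xi$ in (4). Since $\dot\zeta=z(\zeta-y_i)$, a bounded output then gives a bounded state only for one exceptional value of $\zeta(0)$. Thus the boundedness of the states asserted in [1] does not hold for these agents.

The constraint sets in those examples are discs. Suppose that an agent is at rest at a boundary point $b$ of its disc, so that $\zeta=b$. If its state stays bounded and its output stays in the disc, then (5) expresses the extreme point $b$ as an average of future outputs. Hence the output can never move again. This is why Algorithm 2 parks only at interior points.

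**Example 2** Let all agents have the transfer function
$$\frac{(s-1)^2+\omega^2}{(s+1)^3}.$$
For $\omega>0$, the zeros $1\pm\mathrm i\omega$ are unstable but not real. A safe transfer between any two feasible points can be written explicitly. Let $\sigma_0$ be a smooth monotone step from $0$ to $1$, and put
$$\sigma(t)=\frac{\sigma_0(t)+e^{\pi/\omega}\sigma_0(t-\pi/\omega)}{1+e^{\pi/\omega}}.$$
This profile is monotone, and $\int e^{-(1\pm\mathrm i\omega)t}\dot\sigma(t)\,dt=0$, which is (6).

For fixed $\omega>0$, $U\ge U_0$ and $\epsilon$, the minimax time stays bounded as $d\to\infty$. For $\omega=0$, it is $d^{1/3+o(1)}$.

## 6 Conclusion

This paper determines, up to logarithmic factors and an additive constant, the high-dimensional minimax time of safe optimization for saturated agents of relative degree one that act identically on all coordinates. The answer depends on whether some agent has a positive real zero. One such agent raises the time from at most order $1+\Lambda/U$ to about $(d\Lambda^2/U)^{1/3}$. In that regime, stronger actuators improve the worst-case time only by a cube root.

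The algorithms assume exact models and instantaneous communication and computation, and the lower bound concerns deterministic controllers. The factor $(\ln d)^{4/3}$, the regime $d<c_0U\Lambda$, randomized controllers and agents that couple their coordinates remain open.
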